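# THE COMPUTATIONAL HARDNESS OF MAXIMIZING THE DIVERGENCE FROM AN EXPONENTIAL FAMILY

Claude

*Autonomous unpublished manuscript*

If a proper exponential family on a finite set $\Omega$ contains the uniform distribution, the maximal Kullback–Leibler divergence from it lies between $\ln 2$ and $\ln|\Omega|$. We study how much more can be computed efficiently. Our main example consists of the factorizable distributions of three units, restricted to an explicitly listed set $\Omega$ of admissible configurations. For all $\varepsilon>0$ and $0<\beta<1$, it is NP-hard to distinguish a maximum of at most $\ln 2+\varepsilon$ from one of at least $(\ln|\Omega|)^\beta$. Under the exponential time hypothesis, no polynomial-time algorithm approximates the maximum within a factor $o(\ln|\Omega|)$, so the trivial approximation factor has the optimal order. We obtain corresponding conditional lower bounds for finding distributions with large divergence.

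*Key words and phrases.* Information geometry, Kullback–Leibler divergence, infomax principle, exponential family, hardness of approximation.

## 1. Introduction.

**1.1. The motivation of the problem.** Ay [2] proposed to describe learning under an infomax principle as an ascent of the divergence $D_{\mathcal E}$ from an exponential family $\mathcal E$. He proved that projectable local maximizers have at most $\dim\mathcal E+1$ atoms and lie in the closure of a family whose dimension is quadratic in $\dim\mathcal E$. Matúš and Ay [17] made the latter bound linear. The purpose of these results was to identify small parameter sets on which a learning system can carry out the optimization. The maximal value of $D_{\mathcal E}$ has since become important in its own right, because it is the worst-case approximation error of the model ([18] and [20]).

Optimality conditions are known [15], as are the maximal values for special families ([3] and [16]). There are general algorithms due to Rauh [19] and to Alexandr and Hoşten [1], but they enumerate combinatorial objects whose number grows very quickly. This leaves a basic question: can the optimization be carried out efficiently, at least approximately? We answer it in the negative under standard complexity assumptions. Under the exponential time hypothesis we determine the order of the best possible approximation factor.

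**1.2. An illustration with three units.** Let $\Omega\subset\Omega_1\times\Omega_2\times\Omega_3$ be a set of admissible configurations. Consider the positive distributions on $\Omega$ of the form $f_1(\omega_1)f_2(\omega_2)f_3(\omega_3)$, and write $\Delta(\Omega)$ for the maximal divergence from this family. It equals the largest difference between the entropies of two distributions on $\Omega$ with the same three marginals.

If each state of the first unit occurs in at most two configurations, then the first marginal determines the entropy up to $\ln 2$. Hence $\Delta(\Omega)\le\ln 2$. If instead $\Omega=\{1,\dots,n\}^3$, the divergence is the multi-information, and the diagonal gives $\Delta(\Omega)=\frac23\ln|\Omega|$.

In these two examples the size of $\Delta(\Omega)$ is visible from the shape of $\Omega$. We show that in general the first behavior cannot be efficiently distinguished from almost logarithmic growth.

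**1.3. The results.** Linear algebra alone approximates $\Delta(\Omega)$ within the factor $\log_2|\Omega|$. Theorem 3.1 and Corollary 3.2 show that a polynomial-time algorithm cannot achieve

- a factor $(\ln|\Omega|)^\beta$ with $\beta<1$, unless $\mathrm P=\mathrm{NP}$;
- any factor $o(\ln|\Omega|)$, unless the exponential time hypothesis fails.

The lower level of the gap is arbitrarily close to $\ln 2$, the smallest positive value that the maximum can have. Under the same assumptions, an efficient learning procedure therefore cannot be guaranteed to get noticeably beyond $\ln 2$, even when the optimum is far larger (Corollary 3.3). An additive version holds for families of dimension at most $|\Omega|^\alpha$, for every $\alpha>0$ (Corollary 3.4).

We know of no earlier hardness result for this problem, even for its exact solution. The closest results concern entropy minimization under given constraints. That problem is NP-hard for couplings [14], and hard up to a constant additive error for set covers [7]. In our problem the marginals vary, so the entropy must be controlled for all marginals at once. The hardness of finding sparse vectors in a real subspace [6] is also related, but support size alone does not provide this control. The sources of our techniques are given in Section 3.3.

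## 2. Notation and preliminaries.

We write $[n]=\{1,\dots,n\}$. The Shannon entropy is denoted by $H$, and $\mathbb E$ denotes a uniform average over a finite index set. For a finite set $\Omega$, let $\bar{\mathcal P}(\Omega)$ be the set of probability distributions on $\Omega$.

All exponential families in this paper contain the uniform distribution. Such a family $\mathcal E$ consists of the distributions proportional to $\exp(\sum_i\vartheta_iv_i)$, for given vectors $v_i\in\mathbb R^\Omega$. Its *normal space* $\mathcal N$ is the orthogonal complement of the $v_i$ and the constant vector. We put

$$D_{\mathcal E}(p):=\inf_{q\in\mathcal E}D(p\|q),\qquad \Delta(\mathcal E):=\max_{p\in\bar{\mathcal P}(\Omega)}D_{\mathcal E}(p).$$

The entropy maximizer $p^*$ on $(p+\mathcal N)\cap\bar{\mathcal P}(\Omega)$ belongs to the closure of $\mathcal E$ (see [20], Section 2). For $q\in\mathcal E$ one has $D(p\|q)=H(p^*)-H(p)+D(p^*\|q)$. Consequently,

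$$D_{\mathcal E}(p)=\max\{H(q)-H(p):q\in\bar{\mathcal P}(\Omega),\ p-q\in\mathcal N\}.\tag{2.1}$$

For a real vector $u$ define

$$R(u):=\sum_\omega u(\omega)\ln|u(\omega)|,\qquad 0\ln0:=0.$$

Suppose that $u\neq0$ has coordinate sum zero. Then $R(tu)=tR(u)$ for all real $t$. Moreover, $u=\frac12\|u\|_1(u^+-u^-)$ for probability distributions $u^\pm$ with disjoint supports, and

$$2R(u)/\|u\|_1=H(u^-)-H(u^+).\tag{2.2}$$

The following formula is due to Rauh [19]. We include a short proof in Section 4.

**PROPOSITION 2.1.** *If $\mathcal N\ne\{0\}$, then*

$$\Delta(\mathcal E)=\ln(1+e^{\rho}),\qquad\text{where }\ \rho:=\max_{u\in\mathcal N\setminus\{0\}}\frac{2R(u)}{\|u\|_1}\ge0.$$

*For every nonzero $u\in\mathcal N$, at least one of $u^+$ and $u^-$ has divergence at least $\ln2$ from $\mathcal E$.*

If $\mathcal N=\{0\}$, then $\Delta(\mathcal E)=0$. Otherwise, with $d=\dim\mathcal E$, we have the known bounds (see [20])

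$$\max\Big\{\ln2,\ \ln\frac{|\Omega|}{d+1}\Big\}\le\Delta(\mathcal E)\le\ln|\Omega|.\tag{2.3}$$

For the second lower bound, apply (2.1) to a distribution with at most $d+1$ atoms that has the same moments as the uniform distribution.

**MAIN EXAMPLE.** A *three-unit system* is a nonempty finite set $\Omega$ of triples. Its family $\mathcal F_\Omega$ of factorizable distributions is generated by the indicator functions of the sets $\{\omega\in\Omega:\omega_i=x\}$. In statistics this is called a quasi-independence model. Its normal space consists of the vectors in $\mathbb R^\Omega$ whose three marginals vanish. We abbreviate $\Delta(\mathcal F_\Omega)$ to $\Delta(\Omega)$. An algorithm receives $\Omega$ as a list of triples of integers in $[|\Omega|]$.

All algorithms are deterministic. We use one theorem and one hypothesis from complexity theory.

**THEOREM 2.2** (Dinur, Fischer, Kindler, Raz and Safra [10]). *For every $0<\beta<1$ there are $q\in\mathbb N$, $c>0$ and a polynomial-time algorithm with the following property. It transforms a 3-CNF formula of sufficiently large length $n$ into a list of constraints, each involving $q$ variables over an alphabet of at most polynomial size. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise every assignment satisfies at most a fraction $\exp(-c(\ln n)^\beta)$ of them.*

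By the sparsification lemma [13], the *exponential time hypothesis* (ETH) is equivalent to the following statement. There is $\lambda>0$ such that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\lambda m})$.

## 3. Results and applications.

NOTE. The proofs are collected in Section 4.

**3.1. The main results.**

**THEOREM 3.1.** *Fix $\varepsilon>0$, and let $\Omega$ range over three-unit systems.*

(i) *For every $0<\beta<1$, it is NP-hard to distinguish*
$$\Delta(\Omega)\ge(\ln|\Omega|)^\beta\qquad\text{from}\qquad\Delta(\Omega)\le\ln2+\varepsilon.$$

(ii) *Assume ETH. For every $a\ge1$ there is a rational $c>0$ such that no algorithm with running time $O(|\Omega|^a)$ distinguishes*
$$\Delta(\Omega)\ge c\ln|\Omega|\qquad\text{from}\qquad\Delta(\Omega)\le\ln2+\varepsilon$$
*for all sufficiently large $|\Omega|$.*

In the three corollaries, $g:\mathbb N\to[1,\infty)$ is a function, and we assume one of the following:

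- **(H1)** $\mathrm P\ne\mathrm{NP}$, and $g(N)=O((\ln N)^\beta)$ for some $0<\beta<1$.
- **(H2)** ETH holds, and $g(N)=o(\ln N)$.

**COROLLARY 3.2.** *Under (H1) or (H2), no polynomial-time algorithm computes, for every three-unit system $\Omega$, a number between $\Delta(\Omega)/g(|\Omega|)$ and $\Delta(\Omega)$.*

By (2.3), answering $0$ if $\mathcal N=\{0\}$ and $\ln2$ otherwise achieves the factor $\log_2|\Omega|$. Under ETH, the best polynomial-time approximation factor therefore has order $\ln|\Omega|$.

**3.2. Some applications to learning.** By Proposition 2.1, solving one linear system gives two candidates, of which one has divergence at least $\ln2$. The next statement concerns any improvement on this.

**COROLLARY 3.3.** *Assume (H1) or (H2), and let $\varepsilon>0$. No polynomial-time algorithm finds, for every three-unit system with $\Delta(\Omega)\ge g(|\Omega|)$, a rational distribution $p$ with $D_{\mathcal F_\Omega}(p)\ge\ln2+\varepsilon$.*

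This applies in particular to every polynomial-time discretization of the structuring process of [2], whatever its parametrization, step sizes and rule for choosing initial points.

By (2.3), a bounded value of $\Delta$ forces the dimension to be proportional to $|\Omega|$. The results of [2] and [17] are most useful when the dimension is much smaller. In that regime the appropriate measure is the additive error.

**COROLLARY 3.4.** *Assume (H1) or (H2), and let $\alpha>0$. Consider the families $\mathcal E$ that are generated by explicitly listed indicator functions and satisfy $\dim\mathcal E\le|\Omega|^\alpha$. No polynomial-time algorithm computes $\Delta(\mathcal E)$ for all these families with additive error at most $g(|\Omega|)$. Nor does any such algorithm always find a rational $p$ with $D_{\mathcal E}(p)\ge\Delta(\mathcal E)-g(|\Omega|)$.*

For comparison, (2.3) determines $\Delta(\mathcal E)$ up to $\ln(d+1)\le\alpha\ln|\Omega|+\ln2$.

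**3.3. Agreement systems and the reduction.** Both parts of Theorem 3.1 come from one construction.

**DEFINITION 3.5.** An *agreement system* $\mathscr S$ of arity $k\ge2$ consists of finitely many variables $v$ with finite alphabets $\Sigma_v$, and a nonempty finite set $E$ of tests. A test $e$ specifies distinct variables $e_1,\dots,e_k$ and, for all $i\ne j$, a map $\pi^e_{ij}$ defined on $\Sigma_{e_i}$. Every variable occurs in some test. A tuple $(x_1,\dots,x_k)\in\prod_i\Sigma_{e_i}$ *passes* $e$ if

$$\pi^e_{ij}(x_i)=\pi^e_{ji}(x_j)\qquad\text{for all }i\ne j.$$

The system is *satisfiable* if some assignment of values to the variables passes all tests. It is *$\ell$-sound* if, for every choice of lists $\Lambda_v\subset\Sigma_v$ with $|\Lambda_v|\le\ell$, at most a fraction $1/\ell$ of the tests $e$ are passed by some tuple in $\prod_i\Lambda_{e_i}$. We denote by $|\mathscr S|$ the length of a description in which all alphabets and maps are written out.

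**THEOREM 3.6.** *There are an absolute constant $\kappa\in\mathbb N$ and an algorithm with the following property. Its input is an agreement system $\mathscr S$ of arity $k$ and a power of two $M\ge2k$. In time $(|\mathscr S|M^k)^\kappa$ it constructs a three-unit system $\Omega$ such that $M\le|\Omega|\le(|\mathscr S|M^k)^\kappa$ and:*

(a) *if $\mathscr S$ is satisfiable, then $\Delta(\Omega)\ge\frac1{16}\ln M$;*

(b) *if $\mathscr S$ is $M^{24}$-sound, then $\Delta(\Omega)\le\ln2+1/M$.*

**REMARK 3.7.** The normal space of our system records hash values of an assignment. A satisfying assignment gives Dirac measures, whose entropy is far below that of the uniform distribution. For a sound system we must show that every vector of the normal space, including every signed one, gives almost uniform hash values.

The key is that $R$ is odd. Appending a pair of coordinates $(z,-z)$ leaves $R$ unchanged and increases the $\ell_1$-norm. In this way we add sums of Euclidean norms to the denominator in Proposition 2.1. These norms penalize vectors in which the values of the variables depend on the hash function.

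Several ingredients are borrowed. Projection constraints were encoded by a linear subspace in [11]. Universal hashing [8] is used once to isolate values, as in [21], and once to extract uniform randomness, as in [12]. The embedding of Euclidean norms into $\ell_1$ is the fourth moment method [5]. The representation of linear systems by three-way tables follows the idea of De Loera and Onn [9]; our version also keeps track of $R$ and of the norm.

**3.4. Some open problems and comments.** (i) The constant $c$ in Theorem 3.1(ii) depends on the exponent $a$. We do not prove NP-hardness at the level $c\ln|\Omega|$ for a fixed $c$. Our proof would give this if Theorem 2.2 held with $\beta=1$, as the sliding scale conjecture [4] predicts. Part (ii) uses no theorem on probabilistically checkable proofs.

(ii) The construction needs forbidden configurations and growing state sets. It makes no statement about the multi-information on a full product set. We also leave the case of two units open.

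(iii) All results concern the worst case. Corollary 3.3 limits the quality of the local maximizers that one can guarantee to find efficiently. It does not decide whether some local maximizer can always be found efficiently.

## 4. Proofs.

PROOF OF PROPOSITION 2.1. The maximum $\rho$ exists by homogeneity and compactness. It is nonnegative because $R$ is odd. The binary entropy $H_2$ satisfies

$$\max_{0\le t\le1}\big(H_2(t)+tz\big)=\ln(1+e^z).$$

Let $u=p-q\in\mathcal N$ be nonzero, and put $t=\|u\|_1/2$. Then $p=(1-t)r+tu^+$ and $q=(1-t)r+tu^-$ for some distribution $r$. We have

$$H(p)\ge(1-t)H(r)+tH(u^+),\qquad H(q)\le H_2(t)+(1-t)H(r)+tH(u^-).$$

By (2.2), $H(q)-H(p)\le H_2(t)+t\rho\le\ln(1+e^\rho)$.

Conversely, let $u\in\mathcal N$ be nonzero. For $p=u^+$ and $q=(1-t)u^++tu^-$ we have

$$H(q)-H(p)=H_2(t)+t\cdot2R(u)/\|u\|_1.$$

Maximizing over $t$ and using (2.1) gives $D_{\mathcal E}(u^+)\ge\ln(1+e^{2R(u)/\|u\|_1})$. This proves the formula. The last assertion follows because one of $R(u)$ and $R(-u)$ is nonnegative. □

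We need three auxiliary lemmas for the proof of Theorem 3.6.

**LEMMA 4.1.** *Let $\nu\in\mathbb R^M$ have coordinate sum $s$. Put $\bar\nu=(s/M,\dots,s/M)$ and $\delta=\|\nu-\bar\nu\|_1$. Then*

$$R(\nu)-R(\bar\nu)\le\tfrac12\delta\ln M+2\sqrt{|s|\delta}.$$

PROOF. Let $\phi(t)=t\ln|t|$. We claim that

$$|\phi(a+b)-\phi(a)-\phi(b)|\le2\sqrt{|ab|}\qquad\text{for all real }a,b.$$

This is trivial if $ab=0$. For $a,b>0$ the left side is $a\ln(1+b/a)+b\ln(1+a/b)$, and we use $\ln(1+t)\le\sqrt t$. By symmetry and oddness, only the case $a\ge-b>0$ remains. It follows by applying the previous cases to the pair $(a+b,-b)$.

Now put $z=\nu-\bar\nu$. The claim and the Cauchy–Schwarz inequality give

$$R(\nu)-R(\bar\nu)\le R(z)+2\sum_b\sqrt{|s||z(b)|/M}\le R(z)+2\sqrt{|s|\delta}.$$

Finally, $R(z)\le\frac12\delta\ln M$ by (2.2). □

**LEMMA 4.2.** *Let $J$ be a finite set, and let $L\ge2$ be a power of two. The following indexed families can be listed in time polynomial in $|J|+L$:*

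(i) *a family of maps $h:J\to[L]$ such that, for all $x\ne x'$, exactly a fraction $1/L$ of the maps satisfy $h(x)=h(x')$;*

(ii) *a family of vectors $\gamma\in\{-1,1\}^J$ such that*
$$\|z\|_2/\sqrt3\le\mathbb E_\gamma|\langle\gamma,z\rangle|\le\|z\|_2\qquad\text{for all }z\in\mathbb R^J.$$

PROOF. Embed $J$ in the smallest field $\mathbb F_{2^r}$ with $2^r\ge\max\{|J|,L\}$, and fix a basis of this field over $\mathbb F_2$. For (i), take the first $\log_2L$ bits of $tx$, with $t$ ranging over the field.

For (ii), let $\gamma(x)$ be the sign determined by the first bit of $Q(x)$, with $Q$ ranging over the polynomials of degree at most three. These signs are uniform and four-wise independent. Thus $Z=\langle\gamma,z\rangle$ satisfies $\mathbb EZ^2=\|z\|_2^2$ and $\mathbb EZ^4\le3\|z\|_2^4$. The upper bound follows at once. The lower bound follows from Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$. □

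**LEMMA 4.3.** *Let $C$ and $T$ be integer matrices with the same number of columns, such that $T\xi$ has coordinate sum zero for every $\xi\in\ker C$. Let $n$ be the total number of their rows and columns plus the sum of the absolute values of their entries, and put $P=8n$. In time polynomial in $n$ one can construct a three-unit system $\Omega$ whose normal space is the image of an injective linear map $\xi\mapsto u_\xi$ on $\ker C$ with*

$$R(u_\xi)=P\,R(T\xi),\qquad P\|T\xi\|_1\le\|u_\xi\|_1\le P\big(3\|T\xi\|_1+\|\xi\|_\infty\big).$$

*Moreover, $|\Omega|$ is at least the number of rows of $T$.*

PROOF. Consider the equations

$$C\xi=0,\qquad T\xi-\zeta=0\tag{4.1}$$

in the unknowns $\eta=(\xi,\zeta)$. Let $c_j$ be the sum of the absolute values of the coefficients of $\eta_j$. Put $m_j=c_j+2$ for the coordinates of $\xi$. Put $m_j=P+1$ for the coordinates of $\zeta$, which have $c_j=1$.

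The set $\Omega$ has two kinds of points.

- For each unknown $j$ and each $t\in\mathbb Z/m_j\mathbb Z$, there are a *positive copy* $(j,t,+)$ and a *negative copy* $(j,t,-)$. On both, the first unit has state $(j,t)$. The second unit has state $(j,t)$ on the positive copy and $(j,t+1)$ on the negative copy.
- For each coordinate of $\zeta$, there are $P$ *output points*. On all of them, the first two units have a new state $*$.

The states of the third unit are the classes of the following partition.

- Each nontrivial equation in (4.1) gives one class. If $\eta_j$ has coefficient $b$ in that equation, the class contains $|b|$ copies of $j$ with the sign of $b$.
- Each output point forms a class together with one negative copy of its unknown.
- All remaining copies form one last class.

The numbers $m_j$ are large enough to choose these classes disjointly. Since $m_j\ge2$, the first two units distinguish all copies. The third unit distinguishes the output points. So the points are distinct triples.

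Suppose that all three marginals of $u\in\mathbb R^\Omega$ vanish. The first two marginals force $u(j,t,\pm)=\pm\eta_j$ for some numbers $\eta_j$. The third forces (4.1), and it forces each output point to carry the value of its coordinate of $\zeta$.

Conversely, define $u_\xi$ by these rules from $\xi\in\ker C$. The sum over the output points vanishes by the assumption on $T$. Hence the first two marginals vanish, and so does the total sum. All classes of the third partition other than the last have sum zero by construction, so the last one has sum zero too.

In $R(u_\xi)$ the copies cancel in pairs, which leaves $P\,R(T\xi)$. Furthermore,

$$\|u_\xi\|_1=3P\|T\xi\|_1+2\|T\xi\|_1+2\sum_j(c_j+2)|\xi_j|.$$

The last two terms together are at most $8n\|\xi\|_\infty$. □

PROOF OF THEOREM 3.6.

*Step 1: A linear space.* Put $\ell=M^{24}$, $L=\ell^3$ and $A=[L]^k$. By Lemma 4.2(i), choose a family $\mathscr H$ of maps from the disjoint union of the alphabets to $[L]$. Let $\Theta=E\times\mathscr H$, and write its elements as $\theta=(e,h)$.

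We introduce the real coordinates

$$s,\qquad\mu_\theta(a),\qquad y_{\theta,i,a}(x)\qquad(\theta\in\Theta,\ a\in A,\ i\in[k],\ x\in\Sigma_{e_i}).$$

Let $X$ be the space of vectors $\xi=(s,\mu,y)$ that satisfy, for all indices,

$$y_{\theta,i,a}(x)=0\quad\text{if }h(x)\ne a_i,\tag{4.2}$$

$$\sum_xy_{\theta,i,a}(x)=\mu_\theta(a),\qquad\sum_a\mu_\theta(a)=s,\tag{4.3}$$

$$\sum_{x:\,\pi^e_{ij}(x)=z}y_{\theta,i,a}(x)=\sum_{x:\,\pi^e_{ji}(x)=z}y_{\theta,j,a}(x).\tag{4.4}$$

In (4.4), $i\ne j$, and $z$ ranges over the values of the two maps.

For a variable $v$, let $O_v=\{(\theta,i):e_i=v\}$ and $n_v=|O_v|$. Then $\sum_vn_v=k|\Theta|$. For $x\in\Sigma_v$, let $y^{v,x}$ be the vector of all $y_{\theta,i,a}(x)$ with $(\theta,i)\in O_v$ and $a\in A$. Define

$$w_v(x)=\frac{\|y^{v,x}\|_2}{\sqrt{n_v}},\qquad W_v=\sum_xw_v(x),$$

$$B_0=\big(\mathbb E_\theta\|\mu_\theta\|_2^2\big)^{1/2},\qquad B_1=\sum_v\frac{n_v}{k|\Theta|}W_v.$$

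*Step 2: The estimate for sound systems.* We show that, if $\mathscr S$ is $\ell$-sound, every $\xi\in X$ satisfies

$$\mathbb E_\theta\|\mu_\theta\|_2\le2k\,\ell^{-1/4}(B_0+B_1).\tag{4.5}$$

Consider the lists $\Lambda_v=\{x:w_v(x)>W_v/\ell\}$. They have at most $\ell$ elements, and they do not depend on $\theta$. Call $\theta=(e,h)$ *good* if no tuple from the lists passes $e$ and $h$ is injective on each $\Lambda_{e_i}$. The fraction of $\theta$ that are not good is at most

$$\frac1\ell+\frac{k\ell^2}{2L}\le\frac k\ell.$$

By the Cauchy–Schwarz inequality, these $\theta$ contribute at most $\sqrt{k/\ell}\,B_0$ to the left side of (4.5).

Measure the mass outside the lists by

$$r_{\theta,i}(a)=\sum_{x\notin\Lambda_{e_i}}|y_{\theta,i,a}(x)|.$$

For good $\theta$ we claim that

$$|\mu_\theta(a)|\le\sum_{i=1}^kr_{\theta,i}(a)\qquad\text{for all }a\in A.\tag{4.6}$$

For each $i$ there is at most one $x_i\in\Lambda_{e_i}$ with $h(x_i)=a_i$. By (4.2), $y_{\theta,i,a}$ vanishes at all other list elements. If $x_i$ does not exist for some $i$, then (4.6) follows from (4.3). Otherwise $(x_1,\dots,x_k)$ fails the test, so there are $i\ne j$ with $z:=\pi^e_{ij}(x_i)\ne\pi^e_{ji}(x_j)$. Equations (4.3) and (4.4) give

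$$\mu_\theta(a)=\sum_{x:\,\pi^e_{ij}(x)\ne z}y_{\theta,i,a}(x)+\sum_{x:\,\pi^e_{ji}(x)=z}y_{\theta,j,a}(x).$$

The first sum omits $x_i$, and the second omits $x_j$. This proves (4.6).

It remains to bound $r_{\theta,i}$. Fix $v$. For $(\theta,i)\in O_v$, put

$$m_{\theta,i}=\max_{b\in[L]}\sum_{x\notin\Lambda_v,\ h(x)=b}w_v(x),\qquad S_{\theta,i}=\sum_{x:\,w_v(x)>0}\ \sum_{a\in A}\frac{y_{\theta,i,a}(x)^2}{w_v(x)}.$$

If $w_v(x)=0$, then $y^{v,x}=0$. Apply the Cauchy–Schwarz inequality to each $r_{\theta,i}(a)$, use (4.2), and sum over $a$. This gives

$$\|r_{\theta,i}\|_2^2\le m_{\theta,i}S_{\theta,i}.$$

Let $\mathbb E_v$ denote the average over $O_v$. The definition of $w_v$ gives $\mathbb E_vS_{\theta,i}=W_v$. Under this average, $h$ is uniform in $\mathscr H$. Bounding the squared maximum by the sum of the squares, we obtain

$$\mathbb E_v\,m_{\theta,i}^2\le\sum_{x\notin\Lambda_v}w_v(x)^2+\frac{W_v^2}L\le\frac{2W_v^2}\ell.$$

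Therefore

$$\mathbb E_v\|r_{\theta,i}\|_2\le(\mathbb E_v\,m_{\theta,i}^2)^{1/4}(\mathbb E_vS_{\theta,i})^{1/2}\le(2/\ell)^{1/4}W_v.$$

Multiply by $n_v/|\Theta|$ and sum over $v$. By (4.6), the good $\theta$ contribute at most $k(2/\ell)^{1/4}B_1$ to the left side of (4.5). Adding the two contributions proves (4.5).

*Step 3: The output vector.* By Lemma 4.2(i), choose a second family $\mathscr H'$ of maps $f:A\to[M]$. Put

$$\nu_{\theta,f}(b)=\sum_{a:\,f(a)=b}\mu_\theta(a),\qquad\bar\nu=(s/M,\dots,s/M).$$

For $\xi\in X$, the vector $\nu_{\theta,f}$ has coordinate sum $s$. Expanding the square gives

$$\mathbb E_f\|\nu_{\theta,f}-\bar\nu\|_2^2=\|\mu_\theta\|_2^2+\frac{s^2-\|\mu_\theta\|_2^2}M-\frac{s^2}M\le\|\mu_\theta\|_2^2.$$

Hence

$$\mathbb E_f\|\nu_{\theta,f}-\bar\nu\|_1\le\sqrt M\,\|\mu_\theta\|_2.\tag{4.7}$$

By Lemma 4.2(ii), choose a family $\mathscr G$ of sign vectors on the coordinate set of $\xi$. We regard $\mu$ and $y^{v,x}$ as vectors on this set by padding them with zeros. Let $T\xi$ be the vector with the following coordinates:

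- for all $\theta\in\Theta$, $f\in\mathscr H'$ and $b\in[M]$, the two numbers
$$\frac{\nu_{\theta,f}(b)}{|\Theta||\mathscr H'|}\qquad\text{and}\qquad-\frac{s}{M|\Theta||\mathscr H'|};$$
- for all $\gamma\in\mathscr G$, the two numbers
$$\pm\frac{\lceil\sqrt{|\Theta|}\,\rceil}{|\Theta||\mathscr G|}\langle\gamma,\mu\rangle;$$
- for all $\gamma\in\mathscr G$, all $v$ and all $x\in\Sigma_v$, the two numbers
$$\pm\frac{\lceil\sqrt{n_v}\,\rceil}{k|\Theta||\mathscr G|}\langle\gamma,y^{v,x}\rangle.$$

Let $\xi\in X$. For each fixed $(\theta,f)$, the coordinates of the first kind sum to zero, so $R$ is homogeneous on this block. The other coordinates cancel in pairs, both in the coordinate sum and in $R$. Thus $T\xi$ has coordinate sum zero, and

$$R(T\xi)=\mathbb E_{\theta,f}\big[R(\nu_{\theta,f})-R(\bar\nu)\big].\tag{4.8}$$

By Lemma 4.2(ii), the coordinates of the second kind have $\ell_1$-norm between $B_0$ and $4B_0$. Those of the third kind have $\ell_1$-norm between $B_1$ and $4B_1$. Consequently,

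$$|s|+B_0+B_1\le\|T\xi\|_1\le\mathbb E_{\theta,f}\|\nu_{\theta,f}\|_1+|s|+4(B_0+B_1).\tag{4.9}$$

Put $K=kM|\Theta||\mathscr H'||\mathscr G|$, so that $KT$ is an integer matrix. Apply Lemma 4.3 to the matrix of the equations (4.2)–(4.4) and to $KT$, and let $\Omega$ be the resulting system.

We have $|A|=M^{72k}$. All other index sets and all matrix entries are also bounded by a fixed polynomial in $|\mathscr S|M^k$. Moreover, $T$ has at least $M$ rows. This gives the asserted bounds on the running time and on $|\Omega|$.

*Step 4: Proof of* (a). Let $\sigma$ be a satisfying assignment. For $\theta=(e,h)$, put

$$a^\theta=\big(h(\sigma(e_1)),\dots,h(\sigma(e_k))\big).$$

Set the coordinates $s$, $\mu_\theta(a^\theta)$ and $y_{\theta,i,a^\theta}(\sigma(e_i))$ equal to $1$, and all others equal to $0$. This defines a vector $\xi\in X$ with $B_0=B_1=\|\xi\|_\infty=1$.

Every $\nu_{\theta,f}$ is now a Dirac measure. So (4.8) and (4.9) give $R(T\xi)=\ln M$ and $\|T\xi\|_1\le10$. By Proposition 2.1 and Lemma 4.3,

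$$\Delta(\Omega)\ge\frac{2R(u_\xi)}{\|u_\xi\|_1}\ge\frac{2K\ln M}{30K+1}\ge\frac{\ln M}{16}.$$

*Step 5: Proof of* (b). Let $\xi\in X$ satisfy $\|T\xi\|_1=1$. By (4.9), $|s|\le1$ and $B_0+B_1\le1$. From (4.5), (4.7) and $2k\le M$ we obtain

$$\delta:=\mathbb E_{\theta,f}\|\nu_{\theta,f}-\bar\nu\|_1\le\sqrt M\cdot2kM^{-6}\le M^{-9/2}.$$

Now (4.8), Lemma 4.1 and Jensen's inequality give

$$2R(T\xi)\le\delta\ln M+4\sqrt\delta\le M^{-4}+4M^{-9/4}\le1/M,$$

where the last step uses $M\ge4$. By homogeneity, $2R(T\xi)\le\|T\xi\|_1/M$ on all of $X$. Lemma 4.3 then gives $2R(u)\le\|u\|_1/M$ on the normal space of $\mathcal F_\Omega$.

If this space is trivial, then $\Delta(\Omega)=0$. Otherwise Proposition 2.1 gives $\Delta(\Omega)\le\ln(1+e^{1/M})\le\ln2+1/M$. □

PROOF OF THEOREM 3.1. It suffices to treat sufficiently long formulas.

(i) Choose $\beta'\in(\beta,1)$, and apply Theorem 2.2 with $\beta'$ to a formula of length $n$. By adding dummy variables, we may assume that each constraint involves exactly $q$ distinct variables.

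For each constraint, introduce a new variable whose alphabet is the set of satisfying $q$-tuples. The corresponding test consists of the new variable and the $q$ old ones. It compares the $i$th entry of the tuple with the value of the $i$th old variable. All other maps of the test are equal to one constant. This gives an agreement system $\mathscr S$ of arity $k=q+1$ and polynomial size. It is satisfiable if the formula is.

Let $M$ be the largest power of two with $M^{24k}\le\exp(c(\ln n)^{\beta'})$, and put $\ell=M^{24}$. Suppose that the formula is unsatisfiable, and consider lists of size at most $\ell$. Assign to the old variables independent uniform elements of their lists, using an arbitrary value when a list is empty. If a test is passed by some tuple from the lists, its constraint is satisfied with probability at least $\ell^{-q}$. The fraction of such tests is therefore at most $\ell^q\cdot\ell^{-k}=1/\ell$. Thus $\mathscr S$ is $M^{24}$-sound.

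Theorem 3.6 now runs in polynomial time, and $\ln|\Omega|=O(\ln n)$. Since $\ln M$ has order $(\ln n)^{\beta'}$, for large $n$ we have $M\ge2k$, $1/M\le\varepsilon$ and $\frac1{16}\ln M\ge(\ln|\Omega|)^\beta$. This is the required reduction.

(ii) Let $\lambda$ be the constant in ETH. Fix an integer $k\ge2$ with $k>6a\kappa/\lambda$, and put $c=1/(96\kappa k)$.

Divide the $m$ clauses of a formula into $k$ groups of at most $\lceil m/k\rceil$ clauses each. For each group introduce one variable. Its alphabet consists of the satisfying assignments to the Boolean variables that occur in the group. Use a single test, in which $\pi_{ij}$ is the restriction to the Boolean variables shared by groups $i$ and $j$.

If the formula is satisfiable, so is this system $\mathscr S$. Otherwise no tuple passes the test, and $\mathscr S$ is $\ell$-sound for every $\ell$.

Take $M=2^{\lceil m/k^2\rceil}$. For large $m$, the system can be written down in time $2^{4m/k}$, and $|\mathscr S|M^k\le2^{6m/k}$. Theorem 3.6 produces $\Omega$ with $M\le|\Omega|\le2^{6\kappa m/k}$. If the formula is unsatisfiable, then $\Delta(\Omega)\le\ln2+\varepsilon$. If it is satisfiable, then

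$$\Delta(\Omega)\ge\frac{m\ln2}{16k^2}\ge c\ln|\Omega|.$$

An algorithm that distinguishes these cases in time $O(|\Omega|^a)$ would decide satisfiability in time $O(2^{6a\kappa m/k})$. This contradicts the choice of $\lambda$ and $k$. □

PROOF OF COROLLARIES 3.2–3.4. First, for rational $p$, the value $D_{\mathcal E}(p)$ can be computed in polynomial time up to any fixed additive error. Indeed, the minimum of the tangents to $-t\ln t$ at the points $1/r,2/r,\dots,1$ approximates this function on $[0,1]$ within $1/r$. Take $r$ to be a large constant multiple of $|\Omega|$, and round the coefficients of the tangents with precision $1/r$. Then (2.1) becomes a linear program of polynomial size.

Under (H1), put $G(N)=(\ln N)^{\beta'}$ for a rational $\beta'\in(\beta,1)$. Under (H2), put $G(N)=c\ln N$ for an arbitrary rational $c>0$. In both cases $g(N^r)=o(G(N))$ for every fixed $r\in\mathbb N$.

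We turn each supposed algorithm into a polynomial-time test that distinguishes $\Delta(\Omega)\ge G(|\Omega|)$ from $\Delta(\Omega)\le\ln2+\varepsilon'$ for large $|\Omega|$. Neither $\varepsilon'>0$ nor the exponent of the running time will depend on $c$. This contradicts Theorem 3.1.

For Corollary 3.2, take $\varepsilon'=1/4$, so that $\ln2+\varepsilon'<1$. Accept exactly when the output is at least $1$.

For Corollary 3.3, take $\varepsilon'=\varepsilon/2$. Run the algorithm up to its time bound, and reject unless it returns a distribution $p$. Evaluate $D_{\mathcal F_\Omega}(p)$ within $\varepsilon/8$. This separates values of at least $\ln2+\varepsilon$ from values of at most $\ln2+\varepsilon/2$.

For Corollary 3.4, take $\varepsilon'=1/4$ and an integer $r\ge1/\alpha$. Given a three-unit system $\Omega$, let $\Omega'=\Omega\times[|\Omega|^{r-1}]$. Let $\mathcal E'$ be generated by the generators of $\mathcal F_\Omega$, regarded as functions on $\Omega'$. Then $\dim\mathcal E'\le|\Omega|\le|\Omega'|^\alpha$.

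For a prescribed marginal on $\Omega$, the conditional entropy of the new coordinate has minimum $0$ and maximum $(r-1)\ln|\Omega|$. So (2.1) gives

$$\Delta(\mathcal E')=\Delta(\Omega)+(r-1)\ln|\Omega|.$$

Either of the two supposed algorithms, applied to $\mathcal E'$, therefore yields an estimate of $\Delta(\Omega)$ with error at most $g(|\Omega|^r)+1=o(G(|\Omega|))$. Compare this estimate with a rational number within distance $1$ of $G(|\Omega|)/2$. This gives the required test. □
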